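# Pruning for GNNs: An Exact Criterion for Preserving Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can be made cheaper by keeping only some walk, path or hop lengths in each layer. Ma et al. (2025) proposed a subset-sum condition, viewability, as a guarantee that pruned walk aggregation matches the Weisfeiler–Lehman (WL) test. We replace it by necessary and sufficient conditions that compare any two walk architectures. We show that 1) a finite architecture is at least as expressive as another exactly when it has consecutive blocks of layers whose subset sums cover the layers of the other. 2) At unbounded depth, WL power is retained exactly when odd walk lengths occur infinitely often, however fast the lengths grow. 3) At fixed depth, no aggregation can be removed from a $K$-Path or $K$-Hop GNN without loss. These results correct two theorems of Ma et al. and settle the $K$-Hop case they left open. They also give the optimal lossless pruning of an $L$-layer $K$-Walk GNN, from $KL$ aggregations to $L\lceil\log_2(K+1)\rceil$.

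## 1. Introduction

Message passing GNNs with injective updates distinguish the same graphs as the 1-WL test (Xu et al., 2019; Morris et al., 2019). To reach farther in one layer, many architectures aggregate over walks (Abu-El-Haija et al., 2019), paths (Michel et al., 2023) or shortest paths (Feng et al., 2022) of several lengths. Each length costs an aggregation, so one would like to know which lengths can be dropped.

Ma et al. (2025) studied this question for all three families. Their main theorem states that layers with walk lengths $a_1,\dots,a_l$ match $a_1+\dots+a_l$ rounds of WL whenever the sequence is viewable. Three issues remain: (1) the theorem treats one length per layer and one target, the WL test; (2) it is false for the aggregation used in its proof, as Section 6 shows on 16 nodes; (3) the corresponding question for $K$-Hop GNNs was left open.

We resolve these issues. For walk aggregation, we determine the entire expressiveness order, allowing any finite set of lengths in each layer and finite or unbounded depth. Viewability turns out to be the special case of a one-layer target. For $K$-Path and $K$-Hop GNNs, we show that every aggregation in every layer is needed at fixed depth.

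The main work is proving necessity. We build graphs in which information must cross a chain of mutually orthogonal invariant subspaces of the adjacency operator. Crossing each subspace requires a prescribed walk length, and entering the next requires a nonlinear update.

## 2. Preliminaries

### 2.1. Notations

Graphs are finite, simple, undirected and without features. Write $[n]=\{1,\dots,n\}$, and let $A$ and $D$ be the adjacency and degree matrices. The entries of $A^s$ count walks of length $s$, and those of $P_s$ count paths of length $s$. The $0/1$ matrix $O_s$ marks the pairs at distance $s$.

An architecture *distinguishes* two graphs if their multisets of node labels differ after some layer. Following Ma et al., $GI_{\mathbf S}$ is the set of pairs that architecture $\mathbf S$ does not distinguish. Thus $GI_{\mathbf S}\subseteq GI_{\mathbf T}$ means that $\mathbf S$ is at least as expressive as $\mathbf T$. We write $GI^r_{WL}$ for $r$ rounds of 1-WL and $GI_{WL}$ for unboundedly many.

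### 2.2. Graph Neural Networks

Let $X_s$ be $A^s$, $P_s$ or $O_s$, giving the walk, path or hop framework. A layer with length set $S$ computes

$$M_v^{i,s}=AGG^i_s\big(\{\!\{H_u^{i-1}\text{ with multiplicity }X_s(v,u)\}\!\}\big),\qquad H_v^i=COB^i\big(H_v^{i-1},(M_v^{i,s})_{s\in S}\big).\tag{1}$$

Here $H^0$ is constant and, as in Ma et al., all $AGG$ and $COB$ functions are injective. Taking $S=[K]$ in every layer gives the $K$-Walk, $K$-Path and $K$-Hop GNNs.

### 2.3. Deficiencies of the Viewability Theorem

Put $\sigma_l=a_1+\dots+a_l$. A sequence of positive integers is *viewable* if, for every $l$, each element of $[\sigma_l]$ is a subset sum of $a_1,\dots,a_l$. Theorem 4.1 of Ma et al. asserts that $l$ layers with such walk lengths are at least as expressive as $\sigma_l$ WL rounds. Their paper describes two inequivalent layers.

**Nested aggregation.** Their Algorithm 5 applies an injective hash after each of the $a_i$ steps. For this layer, an elementary argument removes the hypothesis altogether.

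**Proposition 2.1.** *With nested aggregation, every positive integer sequence $a_1,\dots,a_l$ is exactly as expressive as $\sigma_l$ rounds of WL.*

This version still performs $\sigma_l$ nonlinear aggregations.

**Walk aggregation.** Their equation (7), their proof (equation (51)) and their implementation (Algorithm 9) aggregate once over the endpoints of the walks, as in (1). This is the version that saves aggregations, and we study it from now on.

## 3. Pruned Message Passing Frameworks

A *schedule* is a finite or infinite sequence $\mathbf S=(S_1,S_2,\dots)$ of nonempty finite sets of positive integers. Layer $i$ applies (1) with $S=S_i$. We omit braces around singletons.

### 3.1. Pruned Walk Framework

The WL test is the walk schedule $(1,1,\dots)$, and the pruned GNN of Ma et al. is $(1,2,4,\dots)$. For $p\le q$, define

$$\Sigma(p,q)=\Big\{\sum_{p<i\le q}s_i:\ s_i\in S_i\cup\{0\}\Big\}.$$

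In particular, $\Sigma(p,p)=\{0\}$.

**Definition 3.1.** $\mathbf S$ *views* $\mathbf T$ if there are layer indices $0=l_0<l_1<\cdots$ of $\mathbf S$ such that $T_j\subseteq\Sigma(l_{j-1},l_j)$ for every layer $j$ of $\mathbf T$. Every schedule views the empty schedule.

A layer is *odd* if its set contains an odd number.

### 3.2. Pruned $K$-Path and $K$-Hop Frameworks

A *pruning* of the $L$-layer $K$-Path or $K$-Hop GNN is an $L$-layer schedule with all $S_i\subseteq[K]$. Ma et al. use $S_i=\{i,\dots,K\}$ for $i\le K$ and $S_i=\{K\}$ afterwards.

## 4. Expressiveness of the Pruned Frameworks

Proofs are in Appendix C. Every non-inclusion below is witnessed by two connected graphs of the same order.

### 4.1. Expressive Power of the Pruned Walk Framework

**Theorem 4.1 (main theorem).** *Let $\mathbf S$ be a finite walk schedule and $\mathbf T$ any walk schedule. Then*

$$GI_{\mathbf S}\subseteq GI_{\mathbf T}\iff\mathbf S\text{ views }\mathbf T.$$

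The set $\Sigma(p,q)$ contains $1$ exactly when one of the layers $p+1,\dots,q$ does. Two choices of $\mathbf T$ therefore identify what viewability guarantees and what matching WL requires.

**Corollary 4.2.** *Let $\mathbf a=(a_1,\dots,a_l)$.*

1. *$\mathbf a$ is at least as expressive as the one-layer $r$-Walk GNN if and only if every element of $[r]$ is a subset sum of $\mathbf a$.*
2. *$GI_{\mathbf a}\subseteq GI^r_{WL}$ if and only if at least $r$ of the $a_i$ equal $1$.*

When the depth may grow with the graphs, parity enters the criterion.

**Theorem 4.3.** *Let $\mathbf S$ be an infinite walk schedule and $\mathbf T$ any walk schedule.*

1. *If $\mathbf S$ has infinitely many odd layers, then $GI_{\mathbf S}=GI_{WL}\subseteq GI_{\mathbf T}$. Two $n$-node graphs distinguished by WL are distinguished by the end of the $n$-th odd layer.*
2. *Otherwise, $GI_{\mathbf S}\subseteq GI_{\mathbf T}$ holds exactly in the following cases:*
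   - *$\mathbf T$ has no odd layer;*
   - *$\mathbf S$ and $\mathbf T$ have last odd layers $\lambda$ and $\tau$, and $(S_1,\dots,S_{\lambda-1})$ views $(T_1,\dots,T_{\tau-1})$.*

*In particular, $GI_{\mathbf S}=GI_{WL}$ if and only if $\mathbf S$ has infinitely many odd layers.*

Thus the non-viewable sequences $2^i-1$ and $3^i$ retain full WL power. The viewable sequence $2^{i-1}$ guarantees only one WL round, at any depth.

### 4.2. Expressive Power of the Pruned $K$-Path and $K$-Hop Frameworks

**Theorem 4.4.** *Let $K,L\ge2$, $l\in[L]$ and $k\in[K]$. There are two graphs of girth greater than $2K$ that the $L$-layer $K$-Path and $K$-Hop GNNs distinguish, but that neither distinguishes once length $k$ is removed from layer $l$. Hence no proper pruning preserves expressiveness.*

This refutes Theorem 4.4 of Ma et al. and answers their $K$-Hop question negatively. Extra layers do not repair their schedule.

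**Theorem 4.5.** *Let $K\ge2$. Let $\mathbf S$ be an infinite path or hop schedule with all $S_i\subseteq[K]$ and $S_i=\{K\}$ for all large $i$. Then $GI_{\mathbf S}\not\subseteq GI_{WL}$.*

## 5. Complexity

A schedule uses $\sum_i|S_i|$ aggregations. Theorem 4.1 determines how far this number can be reduced.

**Corollary 5.1.** *The minimum number of aggregations in a walk schedule at least as expressive as the $L$-layer $K$-Walk GNN is $Lc$, where $c=\lceil\log_2(K+1)\rceil$.*

*Proof.* A finite such schedule has $L$ disjoint blocks whose sum sets contain $\{0,\dots,K\}$. A block with $b$ aggregations has at most $\prod_i(|S_i|+1)\le2^b$ sums, so $b\ge c$. Conversely, repeat the block $(1,2,\dots,2^{c-2},K+1-2^{c-1})$ exactly $L$ times. Its subset sums are $0,\dots,K$. ∎

| Method | Aggregations | Layers | Multiplications by $A$ |
|---|---|---|---|
| $K$-Walk | $KL$ | $L$ | $KL$ |
| Schedule of Corollary 5.1 | $Lc$ | $Lc$ | $KL$ |

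## 6. Example

Take nodes $a_i,c_i$ for $i\in\mathbb Z_4$ and $b_j$ for $j\in\mathbb Z_8$, reducing the indices of $a$ and $c$ modulo $4$.

- $G^+$ has edges $a_ia_{i+2}$, $a_ic_i$, $b_jb_{j+1}$, $b_jb_{j+4}$, $b_jc_j$, and all edges among the $c_i$.
- $G^-$ has edges $b_ja_j$, $b_jb_{j+4}$, $b_jc_j$, $b_jc_{j+1}$ and $c_ic_{i+1}$.

On functions constant on the classes $a,b,c$, the adjacency matrices act as

$$Q^+=\begin{pmatrix}1&0&1\\0&3&1\\1&2&3\end{pmatrix},\quad Q^-=\begin{pmatrix}0&2&0\\1&1&2\\0&4&2\end{pmatrix},\quad\text{with}\quad (Q^\pm)^2=\begin{pmatrix}2&2&4\\1&11&6\\4&12&12\end{pmatrix}.$$

The classes have degrees $2,4,6$ in both graphs, and all even powers agree. So $(1,2,4,\dots)$ never distinguishes the graphs. Two WL rounds do: a node of degree $2$ has neighbor degrees $2,6$ in $G^+$ and $4,4$ in $G^-$.

The example also locates the error in Lemma E.5 of Ma et al. All vectors $A^s\mathbf1$ agree on the two graphs, but $A(A\mathbf1\odot A\mathbf1)$ does not.

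## 7. Conclusion

We have determined when one walk schedule is at least as expressive as another. Ordered subset sums decide the question at finite depth, and together with parity they decide it at unbounded depth. $K$-Path and $K$-Hop GNNs admit no lossless pruning at fixed depth. Comparing two arbitrary path or hop schedules remains open. Our separations are worst-case statements and do not conflict with good performance of pruned models on benchmarks.

# Appendix

## A. Related Work

**Walk counts and WL.** Walk counts are known to be weaker than WL labels (Powers & Sulaiman, 1982; Kriege, 2022). The closest earlier separation is Proposition 1 of Chen et al. (2021): one layer using arbitrary powers of $A$ misses a pair that two WL rounds distinguish. Theorems 4.1 and 4.3 extend this comparison to all pairs of schedules. The walk refinements of Lichter et al. (2019) and Arvind et al. (2024) retain information about individual node pairs, so they are different models.

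**Multi-aggregation GNNs.** Feng et al. (2022) proved that $K$-Hop GNNs are strictly stronger than 1-WL. Mathys et al. (2026) separate propagation depth from nonlinear depth and analyze sensitivity. The subset-sum idea and the doubling schedule are due to Ma et al. (2025). The sufficiency half of Theorem 4.1 applies their idea block by block, and Corollary 5.1 uses the counting argument of their Lemma 4.2.

**Proof techniques.** The algebraic description of refinement is standard; see Geerts (2021). So are high-girth covers, the non-backtracking recurrence, and the fact that a real symmetric matrix is a polynomial in any of its odd powers. Our chains are inspired by the twisted gadgets of Cai et al. (1992) and the gates of Grohe (1999). Appendix C.6 uses a version of the former gadget.

## B. Details of the Constructions

### B.1. Algebras of Node Functions

An *algebra* is a linear space of real functions on a finite set that contains $\mathbf1$ and is closed under pointwise products. Equivalently, it consists of all functions constant on the classes of some partition. It is therefore closed under $f\mapsto\varphi\circ f$ for every $\varphi:\mathbb R\to\mathbb R$.

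Run $\mathbf S$ on the disjoint union of two graphs. Let $\mathcal A_i=\mathcal A_i^{\mathbf S}$ be the algebra of the label partition after layer $i$. Applying $X_s$ to class indicators gives the multiplicities in (1). Hence $\mathcal A_0=\mathbb R\mathbf1$, and

$$\mathcal A_i\text{ is generated by }\mathcal A_{i-1}\text{ and the spaces }X_s\mathcal A_{i-1},\ s\in S_i.\tag{2}$$

The graphs are distinguished exactly when some function in some $\mathcal A_i$ has different multisets of values on them.

### B.2. Graphs from Type Matrices

Let $\Omega$ be a finite set of *types* with positive rational weights $\mu$. Put $\langle f,g\rangle=\sum_v\mu(v)f(v)g(v)$. A matrix $Q$ is self-adjoint exactly when $\mu(v)Q(v,v')=\mu(v')Q(v',v)$ for all $v,v'$.

**Lemma B.1.** *Let $Q^+,Q^-$ be self-adjoint, irreducible, nonnegative integer matrices, each with a diagonal entry at least $2$. There are connected graphs $G^\pm$ of arbitrarily large girth in which every node of type $v$ has $Q^\pm(v,v')$ neighbors of type $v'$. The class sizes agree in the two graphs and are proportional to $\mu$.*

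*Proof.* Choose even class sizes proportional to $\mu$ and larger than all matrix entries. Inside each class, place a circulant graph of the required degree, using step $1$ if that degree is at least $2$. Consider two classes of sizes $p,q$ with required degrees $\alpha,\beta$, so that $p\alpha=q\beta$. Join node $i\in\{0,\dots,p-1\}$ of the first to nodes $i\alpha,\dots,i\alpha+\alpha-1$ of the second, modulo $q$. One class induces a connected graph, and by irreducibility every node has a path to it.

Free groups are residually finite. So each fundamental group has a finite-index normal subgroup avoiding the finitely many conjugacy classes of short cyclically reduced closed walks. The corresponding connected covers have large girth. A connected graph with a cycle has connected covers of every degree, so further covers make the two covering degrees equal. Covers preserve neighbor counts and do not decrease girth. ∎

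We read a function on $\Omega$ as a function on both graphs. On such functions, $A$ acts as $Q^+$ in $G^+$ and as $Q^-$ in $G^-$.

**Lemma B.2.** *Suppose two graphs have the same types and class sizes, and $X_s$ acts on their type functions as $X_s^\pm$. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be algebras of type functions with*

$$X_s^+f=X_s^-f\in\mathcal F_i\qquad(f\in\mathcal F_{i-1},\ s\in S_i).$$

*Then $\mathbf S$ does not distinguish the graphs.*

*Proof.* Induction using (2) gives $\mathcal A_i\subseteq\mathcal F_i$. A type function has the same multiset of values on both graphs. ∎

If the girth exceeds $2K$, every non-backtracking walk of length $s\le K$ is the unique shortest path between its endpoints. Up to length $K$ we therefore have $P_s=O_s$ and

$$P_0=I,\quad P_1=A,\quad P_2=A^2-D,\quad P_{s+1}=AP_s-(D-I)P_{s-1}\quad(s\ge2).\tag{3}$$

For $d$-regular graphs, (3) defines monic polynomials $q_s$ of degree $s$ with $P_s=q_s(A)$.

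### B.3. Chains of Wires

A *wire* is a Euclidean space $\mathbb R^n$ with an orthogonal basis of rational vectors. Two distinct basis vectors are designated as its *input* and *output*. Take $m$ wires, with inputs $u_j$ and outputs $w_j$.

**Types.** For each basis vector other than an input, create a *cell* of three types of equal weight. Let $C_j$ be the cell of $w_j$. Add one extra type, and let $N$ be the total number of types. For a cell $C$, define

$$y_C=(1,2,-3),\qquad x_C=(5,-4,-1)$$

on $C$, and zero elsewhere. These functions and $\mathbf1$ are pairwise orthogonal. A function is *flat* on $C$ if it is constant there, that is, orthogonal to $x_C$ and $y_C$. It is flat on a wire if it is flat on each cell of that wire. Put $x_1=\mathbf1$, and $x_{j+1}=x_{C_j}$ for $j<m$.

**Weights.** The total weight will be $1$, so $\|x_1\|=1$. For $j=1,\dots,m$ in turn, define a linear map $\iota_j$ by $\iota_ju_j=x_j$ and $\iota_jb=c_by_C$, where $C$ is the cell of the basis vector $b$. Give each type of $C$ the weight

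$$\frac{\|x_j\|^2\,|b|^2}{14\,c_b^2\,|u_j|^2},$$

choosing a rational $c_b>0$ so that this weight lies in $[1/(2N),1/N]$. The extra type receives the remaining weight, which is at least $1/N$. Each $\iota_j$ is then a scaled isometry, and the images $W_j$ of these maps are mutually orthogonal.

**Matrices.** Given symmetric rational matrices $B_j$ on the wires, let $Q^+$ act as $\iota_jB_j\iota_j^{-1}$ on $W_j$, and as zero on the orthogonal complement of all the $W_j$. Let $R$ be the orthogonal reflection that negates $y_{C_m}$, and put $Q^-=RQ^+R$. Both matrices are rational and self-adjoint. For every polynomial $p$,

$$p(Q^-)f=R\,p(Q^+)f\qquad\text{if $f$ is flat on }C_m.\tag{4}$$

So for such $f$, the functions $p(Q^\pm)f$ agree outside $C_m$. They agree everywhere if $p(Q^+)f$ is also flat on $C_m$.

**Positivity.** Let $\Pi$ be the projection onto $\mathbf1$, so $\Pi(v,v')=\mu(v')$. Every operator $E$ satisfies

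$$|E(v,v')|\le\|E\|\sqrt{\mu(v')/\mu(v)}\le2N\|E\|\mu(v').$$

Since $R\Pi R=\Pi$, it follows that

$$\|Q^+-d\Pi\|\le\frac d{4N}\quad\Longrightarrow\quad\text{all entries of $Q^\pm$ are at least }\frac d{4N}.\tag{5}$$

**Lemma B.3.** *Let $f$ be flat on $C_j$ and on all wires after $j$, and let $\iota_j\hat f$ be its projection onto $W_j$. Then $p(Q^+)f$ is flat on all wires after $j$. If $f$ is flat on the cell $C$ of a basis vector $b$ of wire $j$, then $p(Q^+)f=\alpha+\beta y_C$ on $C$. Here $\beta=0$ if and only if $\langle b,p(B_j)\hat f\rangle=0$.*

*Proof.* Let $Z$ be spanned by $W_{j+1},\dots,W_m$ and by the $x_C$ for those cells of wires $j,\dots,m$ on which $f$ is flat. Then $f\perp Z$. Each of these $x_C$ lies in one of $W_{j+1},\dots,W_m$ or in $\ker Q^+$, so $Z$ is $Q^+$-invariant. By self-adjointness, $p(Q^+)f\perp Z$. This gives the flatness and the form $\alpha+\beta y_C$. Finally, $\langle\iota_jb,p(Q^+)f\rangle$ is a positive multiple of $\langle b,p(B_j)\hat f\rangle$. ∎

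A *$j$-signal* is a function that is injective on $C_j$ and flat on all later wires. The $0$-signal is $\mathbf1$.

**Lemma B.4.** *Let $f$ be a $(j-1)$-signal, and suppose $\langle w_j,p(B_j)u_j\rangle\ne0$. There is a $\varphi$ such that the two functions $p(Q^\pm)(\varphi\circ f)$ are the same $j$-signal if $j<m$, and have different $\mu$-distributions of values if $j=m$.*

*Proof.* Choose $\varphi$ so that $g=\varphi\circ f$ equals $x_j$ on $C_{j-1}$. For $j=1$, take $g=\mathbf1$. Then $g$ is flat on wires $j,\dots,m$, and its projection onto $W_j$ is $x_j$. By Lemma B.3, $p(Q^+)g$ is flat on later wires and equals $\alpha+\beta y_{C_j}$ on $C_j$, with $\beta\ne0$.

For $j<m$, equation (4) finishes the proof. For $j=m$, the two functions agree outside $C_m$. On $C_m$ they take the values $\alpha\pm\beta(1,2,-3)$, which form different multisets. ∎

## C. Materials of Proofs

### C.1. Proof of Proposition 2.1

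Let $c_0$ be constant and $c_{r+1}(v)=\{\!\{c_r(u):u\text{ adjacent to }v\}\!\}$. The label $c_1$ determines $c_0$. If $c_r$ determines $c_{r-1}$, applying that map inside the multiset shows that $c_{r+1}$ determines $c_r$. Hence $c_r$ is equivalent to the WL label after $r$ rounds. A nested layer of length $a$ turns $c_r$ into $(c_r,c_{r+a})$, which is equivalent to $c_{r+a}$. ∎

### C.2. A Separation Lemma for Walk Schedules

**Lemma C.1.** *Let $\mathbf S$ have $L\le\infty$ layers. Suppose $0=l_0<l_1<\dots<l_m=L+1$ and positive integers $t_1,\dots,t_m$ satisfy*

$$t_j\notin\Sigma(l_{j-1},i)\qquad(l_{j-1}\le i<l_j).$$

*If $L=\infty$, suppose also that $m\ge2$, that $t_m$ is odd, and that no layer after $l_{m-1}$ is odd. Then two connected graphs of equal order are distinguished by $(t_1,\dots,t_m)$ but not by $\mathbf S$.*

*Proof.* **Construction.** Choose $n$ larger than every $t_j$ and every element of $\Sigma(l_{j-1},l_j-1)$ with $l_j$ finite. The chain will have $m$ wires of dimension $n$, so $N=3m(n-1)+1$. Put $\varepsilon=1/(8N)$.

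Let $Y$ be the adjacency matrix of the $n$-node path, and let $u$ be the indicator of an endpoint. Set

$$u_j=u,\qquad B_1=uu^\top+\varepsilon Y,\qquad B_j=\varepsilon Y\quad(j\ge2).$$

Each $B_j$ is tridiagonal with nonzero entries next to the diagonal. So $u,B_ju,\dots,B_j^{n-1}u$ are linearly independent. For $l_{j-1}\le i<l_j$, define the subspace

$$U_i=\operatorname{span}\{B_j^su:s\in\Sigma(l_{j-1},i)\}$$

of wire $j$. For fixed $j$, these rational subspaces increase with $i$, starting from $\mathbb Ru$.

Their union does not contain $B_j^{t_j}u$. For finite $l_j$, this follows from linear independence. For $l_j=\infty$, the union is supported at even distances from the endpoint, while $Y^{t_j}u$ is nonzero and supported at odd distances.

Let $w_j$ be the component of $B_j^{t_j}u$ orthogonal to this union. Then

$$\langle w_j,B_j^{t_j}u\rangle\ne0.\tag{6}$$

Gram–Schmidt without normalization gives a rational orthogonal basis that contains $u$ and $w_j$, and in which each $U_i$ is spanned by basis vectors. Use these bases to form the chain.

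We have $\|Q^+-\Pi\|\le2\varepsilon$, so $Q^\pm$ are positive by (5). Multiply all $B_j$ by one positive integer so that the entries of $Q^\pm$ become integers at least $2$. This affects neither the $U_i$ nor (6). Lemma B.1 gives graphs $G^\pm$.

**The schedule $(t_1,\dots,t_m)$ distinguishes them.** Apply Lemma B.4 successively with $p(z)=z^{t_j}$, using (2) and (6). After layer $j<m$, the algebra contains a $j$-signal. Layer $m$ distinguishes the graphs.

**The schedule $\mathbf S$ does not.** For $l_{j-1}\le i<l_j$, let $\mathcal F_i$ consist of the functions that are flat on all wires after $j$, and on every cell of wire $j$ whose basis vector is outside $U_i$. These are increasing algebras. Their members are flat on $C_j$ and on $C_m$.

Take $f\in\mathcal F_i$ with $i<L$, and $s\in S_{i+1}$. Then $\hat f\in U_i$, and by Lemma B.3 the function $(Q^+)^sf$ is flat on all wires after $j$.

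- If $i+1=l_j$, this is exactly the condition for membership in $\mathcal F_{i+1}$.
- If $i+1<l_j$, then $B_j^s\hat f\in U_{i+1}$. This vector is orthogonal to all basis vectors outside $U_{i+1}$, so Lemma B.3 again gives $(Q^+)^sf\in\mathcal F_{i+1}$.

By (4), $(Q^-)^sf=(Q^+)^sf$. Lemma B.2 applies. ∎

### C.3. Proof of Theorem 4.1

**Sufficiency.** If $f\in\mathcal A_p^{\mathbf S}$ and $t\in\Sigma(p,q)$, repeated use of (2) gives $A^tf\in\mathcal A_q^{\mathbf S}$. So if $\mathbf S$ views $\mathbf T$, induction gives $\mathcal A_j^{\mathbf T}\subseteq\mathcal A_{l_j}^{\mathbf S}$ for all $j$. This argument also applies to infinite $\mathbf S$.

**Necessity.** Suppose $\mathbf S$ has $L$ layers and does not view $\mathbf T$. Put $l_0=0$. Given $l_{j-1}$, let $l_j$ be the least $q\le L$ with $T_j\subseteq\Sigma(l_{j-1},q)$. If there is none, put $l_j=L+1$ and $m=j$, and stop.

The indices strictly increase. The stopping case is reached because $\mathbf S$ is finite and does not view $\mathbf T$. By construction we can choose

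$$t_j\in T_j\setminus\Sigma(l_{j-1},l_j-1)\qquad(j\in[m]).$$

Lemma C.1 gives a pair in $GI_{\mathbf S}$ that $(t_1,\dots,t_m)$ distinguishes. Since $\mathbf T$ views $(t_1,\dots,t_m)$, it also distinguishes the pair. ∎

### C.4. Proof of Theorem 4.3

The matrix $A$ of the disjoint union is real symmetric. Interpolation on its eigenvalues gives three facts, for odd $s$ and even $e>0$:

- $A$ is a polynomial in $A^s$;
- $A^2$ is a polynomial in $A^e$;
- $A=p(A^2)A^s$ for some polynomial $p$.

**Part 1.** The schedule $(1,1,\dots)$ views every schedule, so $GI_{WL}$ is contained in both $GI_{\mathbf S}$ and $GI_{\mathbf T}$.

Suppose two $n$-node graphs are undistinguished after the $n$-th odd layer. Every label class then meets both graphs, so there are at most $n$ classes. There was one class initially, so $\mathcal A_i=\mathcal A_{i-1}$ for one of these odd layers $i$. This algebra is invariant under an odd power of $A$, and hence under $A$. It therefore contains every WL algebra, and WL does not distinguish the graphs.

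**Part 2, sufficiency.** The algebras $\mathcal A_i^{\mathbf S}$ stabilize at some $\mathcal A_\infty$. It is invariant under a positive even power of $A$, and hence under $A^2$. If $\mathbf T$ has no odd layer, all its algebras lie in $\mathcal A_\infty$.

In the second case, $\mathcal A_{\tau-1}^{\mathbf T}\subseteq\mathcal A_{\lambda-1}^{\mathbf S}$ by C.3. Take $f\in\mathcal A_{\tau-1}^{\mathbf T}$ and an odd $s\in S_\lambda$. Then $A^sf\in\mathcal A_\infty$, so $Af=p(A^2)A^sf\in\mathcal A_\infty$. Thus $A^tf\in\mathcal A_\infty$ for every $t$, and $\mathcal A_\tau^{\mathbf T}\subseteq\mathcal A_\infty$. The later layers of $\mathbf T$ use only even powers, so their algebras also lie in $\mathcal A_\infty$.

**Part 2, necessity.** Suppose neither case holds. In particular, $\mathbf T$ has an odd layer.

If $\mathbf S$ has no odd layer, take the star $K_{1,4}$ and the $5$-cycle. Both satisfy $A^2\mathbf1=4\cdot\mathbf1$, so $\mathbf S$ does not distinguish them. For odd $t$, the function $A^t\mathbf1=2^{t-1}A\mathbf1$ does.

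Otherwise, let $\lambda$ be the last odd layer of $\mathbf S$. There is an odd layer $\tau$ of $\mathbf T$ such that $(S_1,\dots,S_{\lambda-1})$ does not view $(T_1,\dots,T_{\tau-1})$: take the last odd layer if there is one, and any odd layer $\tau>\lambda$ if not.

Apply the procedure of C.3 to these two prefixes. It gives $l_1<\dots<l_m=\lambda$ and $t_1,\dots,t_m$, with $1\le m<\tau$. Append $l_{m+1}=\infty$ and an odd $t_{m+1}\in T_\tau$. Lemma C.1 applies to $\mathbf S$, and $\mathbf T$ views $(t_1,\dots,t_{m+1})$. ∎

### C.5. Proof of Theorem 4.4

We first construct wires that respond to exactly one path length. Let $\kappa=K!$ and $d=h^{2\kappa}$, where $h$ is a positive integer. Index coordinates by $(a,e)\in\{0,\dots,K\}\times[\kappa]$. Put $B=\operatorname{diag}(ah^e)$, and let $u$ be the all-ones vector.

**Lemma C.2.** *For $0\le r\le K$, there is a rational vector $w^{(r)}$, independent of $h$, such that for $0\le s\le K$,*

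$$\langle w^{(r)},q_s(B)u\rangle\ne0\iff s=r.$$

*Proof.* Write $z^s=\sum_r\gamma_{s,r}(d)q_r(z)$. By (3), we have $zq_0=q_1$, $zq_1=q_2+dq_0$, and $zq_r=q_{r+1}+(d-1)q_{r-1}$ for $r\ge2$. By induction, $\gamma_{s,r}$ is an integer polynomial of degree at most $(s-r)/2$. Also $\gamma_{s,0}=d\gamma_{s-1,1}$ has no constant term for $s\ge1$.

Put $\rho=h^\kappa$ if $r\ge1$, and $\rho=1$ if $r=0$. It suffices to find $w$ with

$$\langle w,B^su\rangle=\rho\,\gamma_{s,r}(d)\qquad(0\le s\le K),\tag{7}$$

since linearity then gives $\langle w,q_s(B)u\rangle=\rho\,\delta_{sr}$.

The left side of (7) is $\sum_e\omega_{e,s}h^{es}$, where $\omega_{e,s}=\sum_aw_{a,e}a^s$ and $0^0=1$. The Vandermonde matrix is invertible, so the rational numbers $\omega_{e,s}$ can be prescribed freely.

For $s=0$, the right side is the constant $0$ or $1$. For $s\ge1$, the facts above show that it is an integer combination of powers $h^{\kappa c}$ with $1\le c\le s$. Each such power equals $h^{es}$ for $e=\kappa c/s\in[\kappa]$. So (7) can be satisfied identically in $h$. ∎

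**The regular cores.** Put $t_l=k$, and $t_j=K$ for $j\ne l$. Form a chain of $L$ wires.

- Wire $1$ has one additional coordinate, matrix $B_1=(d)\oplus B$, input $(1,0)$ and output $(0,w^{(t_1-1)})$.
- Wire $j\ge2$ has matrix $B_j=B$, input $u$ and output $w^{(t_j)}$. These vectors are orthogonal by Lemma C.2 with $s=0$.

Complete the bases independently of $h$. Then $N$, $\mu$ and the $\iota_j$ do not depend on $h$. The entries of $Q^\pm$ are rational polynomials in $h$ without constant term. Moreover, $Q^\pm\mathbf1=d\mathbf1$ and $\|Q^+-d\Pi\|\le K\sqrt d$.

Take $h$ large and divisible by all denominators. By (5), the entries of $Q^\pm$ are integers at least $2$. Lemma B.1 gives two $d$-regular graphs of girth greater than $2K$, which we call the cores.

**The leaves.** Choose a positive integer $M$ such that $M\iota_1(0,u)$ is integer-valued. Put

$$\ell=M\iota_1(0,u)+\ell_0.$$

Here $\ell_0$ is zero on the extra type, and on each cell it is the least constant that makes $\ell$ nonnegative there. Thus $\ell$ is supported on the cells of wire $1$. It vanishes on $C_1$ if $t_1\ge2$, because then $w^{(t_1-1)}\perp u$.

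In both graphs, attach $\ell(v)$ leaves to every node of type $v$. These leaves form a new type. A type function is now a pair $(f,g)$ of core and leaf values. Counting paths gives, for $s\in[K]$ and $X_s=P_s=O_s$,

$$X_s(f,g)=\Big(q_s(Q)f+q_{s-1}(Q)(\ell g),\ \ q_{s-1}(Q)f+q_{s-2}(Q)(\ell g)-\delta_{s2}\,g\Big).\tag{8}$$

Here $Q=Q^\pm$, $q_{-1}=0$, and the second component is restricted to the support of $\ell$. The term $\delta_{s2}g$ excludes the return of a leaf to itself.

Since $L\ge2$, the support of $\ell$ avoids $C_L$. By (4), the second components therefore agree in the two graphs whenever $f$ is flat on $C_L$.

**The first layer.** In $G^+$, the core component of $X_s(\mathbf1,\mathbf1)$ is

$$f_s=q_s(d)\mathbf1+M\iota_1(0,q_{s-1}(B)u)+q_{s-1}(Q^+)\ell_0.$$

The last term is flat on every cell, because $\ell_0$ is flat on every cell and $Q^+\ell_0$ is constant. Hence $f_s$ is flat on all wires after the first, and (4) gives the same function in $G^-$. By Lemma C.2, $f_s$ is injective on $C_1$ if $s=t_1$, and flat on $C_1$ otherwise.

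**The unpruned GNN distinguishes the graphs.** Its first layer identifies the core by degree and computes the $1$-signal $f_{t_1}$. By (8), $X_{t_j}$ acts as $q_{t_j}(Q^\pm)$ from core functions to core functions. Apply Lemmas C.2 and B.4 for $j=2,\dots,L$.

**The pruned GNN does not.** Let $\mathcal F_0$ be the constants. For $i\in[L]$, let $\mathcal F_i$ consist of the pairs $(f,g)$ in which $g$ is arbitrary, $f$ is flat on all wires after $i$, and $f$ is also flat on $C_i$ if $i\ge l$. These algebras increase, and all their core components are flat on $C_L$. The computation of $f_s$ verifies the hypothesis of Lemma B.2 for layer $1$.

Let $i\ge2$, $(f,g)\in\mathcal F_{i-1}$ and $s\in S_i$. Both $f$ and $\ell g$ are flat on wires $i,\dots,L$, so their projections onto $W_i$ are multiples of $x_i$. By Lemma B.3, both core terms in (8) are flat on all wires after $i$. For $i\ge l$, they are also flat on $C_i$, for the following reasons.

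- Consider $q_s(Q^+)f$. If $i=l$, then $s\ne t_l$ and Lemma C.2 applies. If $i>l$, then $f$ is flat on $C_{i-1}$, so its projection onto $W_i$ is zero.
- Consider $q_{s-1}(Q^+)(\ell g)$. The projection of $\ell g$ onto $W_i$ is zero unless $i=2$ and $t_1=1$. In that case $l=1$, so $t_2=K>s-1$ and Lemma C.2 applies.

By (4), the results agree in the two graphs. Lemma B.2 completes the proof. ∎

### C.6. Proof of Theorem 4.5

Choose $L\ge1$ with $S_i=\{K\}$ for $i>L$, and put $M=KL+1$. Unless stated otherwise, types have weight $1$ and matrix entries are symmetric.

**Construction.** Take four *gate* types $(a,b)\in\{\pm1\}^2$. Let $x$ equal $ab$ on them and zero elsewhere.

For each of the conditions $a=1$, $a=-1$, $b=1$ and $b=-1$, take an *arm*: a path of $M$ types joined by entries $1$. Join its first type, with entry $3$, to the two gate types satisfying the condition. Give the last types of the arms $a=1$ and $b=1$ diagonal entries $2$ and $3$, respectively. The rest depends on the parity of $K$.

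- **Even $K$.** For gate types $v,v'$, put $Q^\pm(v,v')=(1\pm x(v)x(v'))/2$. Let $Z=\mathbb Rx$.
- **Odd $K$.** Add types $p_r^+,p_r^-$ for $r\in[K-1]$, and a single type $p_K^+=p_K^-$. Types of level $r$ have weight $4^{1-r}$. In both matrices, the entry from $p_r^\sigma$ to $p_{r+1}^\sigma$ is $1$ and the reverse entry is $4$. In $Q^+$, join each gate type $v$ to $p_1^{x(v)}$ with entry $2$. In $Q^-$, join it to both $p_1^+$ and $p_1^-$ with entry $1$. Put $y_r=\mathbf1_{p_r^+}-\mathbf1_{p_r^-}$, so that $y_K=0$. Let $Z$ be spanned by $x$ and the $y_r$.

Lemma B.1 gives graphs $G^\pm$ of girth greater than $2K$. In both cases the degrees of corresponding types agree, and gate nodes have degree $8$. The space $Z$ is invariant under $Q^\pm$ and $D$, and $Q^+=Q^-$ on $Z^\perp$. By (3), the operators $X_s^\pm$ preserve $Z^\perp$ and agree on it.

We also have

$$X_K^+x=X_K^-x\in\mathbb Rx.\tag{9}$$

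For even $K$, this holds because $Q^\pm x=\pm2x$, $Dx=8x$, and $q_K$ is an even polynomial.

For odd $K$, the identity $Q^-x=0$ and (3) give $X_K^-x=0$. In $G^+$ we have $Dy_r=5y_r$ and

$$Q^+x=4y_1,\qquad Q^+y_1=2x+4y_2,\qquad Q^+y_r=y_{r-1}+4y_{r+1}\quad(2\le r<K).$$

Induction using (3) gives $X_s^+x=4^sy_s$ for $s\in[K]$. So $X_K^+x=0$ as well.

**The schedule does not distinguish the graphs.** Let $\mathcal G_j$ consist of the functions that are constant on the gate, on each pair $p_r^\pm$, and on the four arm types at each position at most $j$. For $0\le j<M$, the algebra $\mathcal G_j$ lies in $Z^\perp$ and is $D$-invariant. For $1\le j<M$, we have $Q^\pm\mathcal G_j\subseteq\mathcal G_{j-1}$. So $\mathcal F_i=\mathcal G_{K(L-i)}$ satisfies the hypothesis of Lemma B.2 for $i\le L$.

For $i>L$, take $\mathcal F_i=Z^\perp\oplus\mathbb Rx$. This is the algebra of functions constant on each pair $p_r^\pm$, and for even $K$ it consists of all functions. By (9), the operators $X_K^\pm$ preserve it and agree on it. Lemma B.2 applies.

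**WL distinguishes the graphs.** Stable WL labels determine a node's distance to the nearest node of any given degree. The gate nodes are those of degree $8$ with a neighbor of degree $7$. Among them, $a=1$ exactly when the nearest node of degree $3$ is at distance $M$. Likewise, $b=1$ exactly when the nearest node of degree $4$ is at distance $M$.

Hence $x$ and $Ax$ belong to the stable WL algebra. For even $K$, the function $x\odot Ax=\pm2\,x\odot x$ distinguishes the graphs. For odd $K$, the function $Ax$ vanishes on $G^-$ but not on $G^+$. ∎
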